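# Energy exhaustion and the critical growth exponent 4/3 for a gradient algorithm with energy and momentum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Tian proved that the ODE system of their algorithm AGEM approaches the critical set from every initial point, for every momentum parameter $\epsilon>0$. They expected analogous properties for the system of the companion algorithm SGEM. We show that this convergence property fails, and we quantify the failure. For every coercive $C^2$ objective with Lipschitz gradient and every $\epsilon>0$, we prove a lower bound on the objective along the whole SGEM trajectory. Under the Polyak–Łojasiewicz condition, the trajectory therefore stops at a non-critical point from every sufficiently remote initial point. A converse estimate holds for small $\epsilon$. For $f=(1+|\theta|^2)^{q/2}$ with $0<q\le2$, some $\epsilon$ gives convergence from all initial points if and only if $q<4/3$. For $1\le q\le2$ and momentum $\beta>1/2$, the same exponent decides whether the deterministic algorithm has a globally convergent step size.

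## 1. Introduction

We study energy-adaptive methods for the problem
$$\min_{\theta\in\mathbb R^n}f(\theta),$$
where a constant $c$ is given with $\inf f+c>0$. Write $F=\sqrt{f+c}$. These methods start from $r_0=F(\theta_0)$ and iterate
$$r_{k+1}=\frac{r_k}{1+2\eta|v_k|^2},\qquad \theta_{k+1}=\theta_k-2\eta r_{k+1}v_k.\tag{1.1}$$
The energy $r_k$ is non-increasing for every step size $\eta>0$. It also multiplies the step, so it must not run out before a critical point is reached.

The choice $v_k=\nabla F(\theta_k)$ gives AEGD [6]. In AGEM [7], $v_k$ is a moving average of $\nabla F$. In SGEM [8], one averages $\nabla f$ and normalizes afterwards:
$$m_k=\beta m_{k-1}+(1-\beta)\nabla f(\theta_k),\quad m_{-1}=0,\qquad v_k=\frac{m_k}{2(1-\beta^{k+1})F(\theta_k)}.\tag{1.2}$$
Here $\beta\in(0,1)$, and steps are numbered from $0$. As in [7], we use exact gradients and a scalar energy.

Liu and Tian [7] analyzed the limit of AGEM as $\eta\to0$ with $\epsilon=\beta\eta/(1-\beta)$ fixed. For a coercive $C^2$ objective and the standard initialization, they showed that $r(t)\ge\min F$ and $\nabla f(\theta(t))\to0$, with no restriction on $\epsilon$ or $\theta_0$. In their last section they wrote down the corresponding system for SGEM,
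$$\epsilon\dot m=-m+\nabla f(\theta),\qquad v=\frac{m}{2F(\theta)(1-e^{-t/\epsilon})},\qquad \dot r=-2r|v|^2,\qquad\dot\theta=-2rv,\tag{1.3}$$
and anticipated that it behaves analogously. Its initial data are $m(0)=0$, $r(0)=F(\theta_0)$ and $\theta(0)=\theta_0$.

We determine how far their theory extends to (1.2) and (1.3). We say that a solution *stalls* if $\theta$ converges to a non-critical point and $r$ tends to zero exponentially. Stalling is governed by the two quantities
$$I_\pm(\theta_0)=F(\theta_0)|\nabla F(\theta_0)|^2+\int_{\min F}^{F(\theta_0)}G_\pm(\xi)\,d\xi,\tag{1.4}$$
where $G_-(\xi)$ and $G_+(\xi)$ are the minimum and maximum of $|\nabla F|^2$ on the level set $\{F=\xi\}$.

**Contributions.** Let $f\in C^2$ be coercive, with $L$-Lipschitz gradient.

1. For every $\epsilon>0$, the solution of (1.3) satisfies
$$F(\theta(t))\ge\gamma\,\epsilon I_-(\theta_0)\qquad\text{for all }t\ge0,$$
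where $\gamma>0$ depends only on an upper bound for $\epsilon L$ (Theorem 5.1). This holds for each objective, convex or not. Under the Polyak–Łojasiewicz (PL) condition, it forces stalling from all initial points outside a bounded set.

2. If $\epsilon L\le1/12$, then $F(\theta(t))\le r(t)+16\epsilon I_+(\theta_0)$ (Theorem 5.2). When also $I_+$ and $I_-$ are comparable, the level at which a trajectory stalls is thus known up to constant factors.

3. For convex $f$, $\beta>1/2$ and small $\eta L$, the same quantities give conditions for stalling and for convergence of the algorithm itself (Theorem 3.1).

4. For $f=(1+|\theta|^2)^{q/2}$ with $0<q\le2$, some $\epsilon$ makes (1.3) globally convergent if and only if $q<4/3$. For $1\le q\le 2$ and $\beta>1/2$, the same holds for the algorithm and its step size (Theorem 6.2).

### 1.1. Related works

**Lower bounds on the energy.** Sufficient conditions for $\lim r_k>0$ appear in [6, Lemma 3.7] for AEGD, in [7, Section 3] for AGEM, and in [8, Theorem 2] for coordinate-wise SGEM. For AEGD, the condition $\eta<4(\min F)^2/(LF(\theta_0)^2)$ follows from [5, Lemma 2.2] or [4, Lemma 3.3]. All these conditions deteriorate as $f(\theta_0)\to\infty$. We identify when such deterioration is unavoidable for SGEM. The idea of following the gap between $F$ and $r$ comes from these papers.

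**Incorrect limits.** Loss of energy at large step sizes was observed numerically in [6]. The related scalar auxiliary variable schemes are also known to admit limits that do not solve the original problem [3, 9]. The obstruction found here is already present in continuous time.

**ODE perspectives.** Systems with bias correction, which are singular at $t=0$, were studied for Adam in [1, 2]. Our Lyapunov function is modeled on the function $F+\epsilon r|v|^2$ of [7]. For AGEM that function lies below $r$. Its counterpart for SGEM turns out to lie above $r$, and our results come from estimating the difference.

Section 2 fixes the setting and evaluates $I_\pm$ in examples. Section 3 treats the algorithm. Section 4 establishes the basic properties of (1.3), and Section 5 proves the two bounds. Section 6 derives the criteria for global convergence, and Section 7 concludes.

## 2. Problem setup

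**Assumption 2.1.** The function $f\in C^2(\mathbb R^n)$ is coercive, $\nabla f$ is $L$-Lipschitz, and $f^*+c>0$, where $f^*=\min f$.

This assumption is in force throughout. We write $F^*=\sqrt{f^*+c}$ and $F_0=F(\theta_0)$. The standard inequality $|\nabla f|^2\le2L(f-f^*)$ gives
$$|\nabla f|^2\le2LF^2,\qquad|\nabla F|^2\le L/2,\qquad I_\pm(\theta_0)\le LF_0.\tag{2.1}$$
For $\xi\ge F^*$ the level sets $\{F=\xi\}$ are nonempty and compact. The functions $G_\pm$ are bounded and semicontinuous, so (1.4) is well defined.

### 2.1. The PL condition

Suppose that $\frac12|\nabla f|^2\ge\mu(f-f^*)$ with $\mu>0$, as in [11]. Then $G_-(\xi)\ge\frac\mu2(1-(F^*/\xi)^2)$, and integration gives
$$I_-(\theta_0)\ge\mu(F_0-F^*).\tag{2.2}$$

### 2.2. Objectives with power growth

Let $f_q(\theta)=(1+|\theta|^2)^{q/2}$ with $0<q\le2$, and fix $c>-1$. Assumption 2.1 holds with $L=q$, the only critical point is $0$, and $f_q$ is convex for $q\ge1$. We have $G_-(\xi)=G_+(\xi)\asymp\xi^{2-4/q}$ for large $\xi$, where $\asymp$ denotes equality up to constant factors. Hence, as $|\theta_0|\to\infty$,
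$$I_-(\theta_0)=I_+(\theta_0)\asymp\begin{cases}1,&q<4/3,\\ \log|\theta_0|,&q=4/3,\\ |\theta_0|^{(3q-4)/2},&q>4/3.\end{cases}\tag{2.3}$$

## 3. Solution properties of the SGEM algorithm

No second derivatives are used in this section, so $f\in C^1$ with Lipschitz gradient suffices here.

**Theorem 3.1.** For each $\beta\in(0,1)$ there are $\delta_0,\gamma>0$, depending only on $\beta$, with the following property. If $f$ is convex and $\eta L\le\delta_0$, then the iterates of (1.1)–(1.2) satisfy:

1. *Lower bound.* If $\beta>1/2$, then $F(\theta_k)\ge\gamma\eta I_-(\theta_0)$ for all $k$. If in addition $\gamma\eta I_-(\theta_0)>F^*$, the algorithm stalls.
2. *Convergence.* If $30\eta I_+(\theta_0)\le(1-\beta)F^*$, then $r_k\ge F^*/2$ for all $k$, and $f(\theta_k)\to f^*$.

Put $\delta=\eta L$. Constants in $O(\cdot)$ depend only on $\beta$, and $\delta$ is taken small accordingly. Write $F_j=F(\theta_j)$, $\nabla f_j=\nabla f(\theta_j)$ and
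$$p_j=\frac{m_j}{1-\beta^{j+1}},\quad p_{-1}=p_0,\quad u_j=p_{j-1}-p_j,\quad s_j=|p_{j-1}|^2-|p_j|^2.$$
With $a=\beta/(1-\beta)$ and $a_j=a(1-\beta^j)$, the recursion (1.2) reads $\nabla f_j=p_j-a_ju_j$. Subtracting consecutive instances gives
$$(1+a_{j+1})u_{j+1}=a_ju_j+\nabla f_j-\nabla f_{j+1}.\tag{3.1}$$
We also set
$$D_j=F_j-r_j,\qquad w_j=\frac{\eta r_j}{2F_j^2},\qquad\omega_j=\frac{\eta r_{j+1}}{2F_j^2},\qquad d_j=r_j-r_{j+1}.$$
Then $\theta_j-\theta_{j+1}=2F_j\omega_jp_j$ and $d_j=\omega_j|p_j|^2=2\eta r_{j+1}|v_j|^2$.

**Lemma 3.2.** Let $f$ be convex, let $\delta$ be small, and suppose that $r_j\le2F_j$ for $0\le j\le k$. Then, for $0\le j\le k+1$,
$$0\le(\tfrac12-2\delta)s_j\le u_j\cdot p_j\le u_j\cdot p_{j-1}\le s_j.\tag{3.2}$$
Moreover, for $0\le j\le k$,
$$d_j\le2\delta r_j,\qquad F_j-F_{j+1}=(1+O(\delta))d_j,\tag{3.3}$$
$$\frac{w_{j+1}}{w_j}=1+(2+O(\delta))\frac{d_j}{F_j}-\frac{d_j}{r_j},\tag{3.4}$$
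$$(1-O(\delta))\int_{F_{j+1}}^{F_j}G_-\le|v_j|^2d_j\le(1+O(\delta))\int_{F_{j+1}}^{F_j}G_+.\tag{3.5}$$

*Proof.* The set $S_j=\{u:|u|^2\le u\cdot p_j\}$ is a ball containing $0$. For convex $f$ with $L$-Lipschitz gradient, [10, Theorem 2.1.5] states that
$$|\nabla f(x)-\nabla f(y)|^2\le L(\nabla f(x)-\nabla f(y))\cdot(x-y).$$
Since $2F_j\omega_j\le2\eta$, this gives $\nabla f_j-\nabla f_{j+1}\in2\delta S_j$.

We show by induction that $u_j\in4\delta S_{j-1}$, starting from $u_0=0$. If this holds for $j$, then $p_{j-1}=p_j+u_j$ yields $u_j\in\frac{4\delta}{1-4\delta}S_j$. By (3.1) and the convexity of $S_j$,
$$(1+a_{j+1})u_{j+1}\in\Big(\frac{4\delta a_j}{1-4\delta}+2\delta\Big)S_j\subset4\delta(1+a_{j+1})S_j,$$
provided $4\delta a/(1-4\delta)\le1/2$. This completes the induction. Now (3.2) follows from $u_j\cdot p_j=u_j\cdot p_{j-1}-|u_j|^2$ and $s_j=u_j\cdot p_{j-1}+u_j\cdot p_j$.

On the segment $[\theta_j,\theta_{j+1}]$ we have
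$$|\nabla f-p_j|\le a|u_j|+2\delta|p_j|=O(\delta)|p_j|.$$
By (2.1), $|v_j|^2\le L$. Hence $d_j\le2\delta r_j$, and the segment has length at most $4\eta\sqrt LF_j$. On the segment, therefore, $F=(1+O(\delta))F_j$ and $|\nabla F-v_j|=O(\delta)|v_j|$.

Integrating $\nabla F$ along the segment gives (3.3). The segment meets every level between $F_{j+1}$ and $F_j$, which gives (3.5). Finally, (3.4) follows from (3.3) and $w_{j+1}/w_j=(1-d_j/r_j)(F_j/F_{j+1})^2$. ∎

*Proof of Theorem 3.1.* Let $B_j=f(\theta_{j+1})-f(\theta_j)-\nabla f_j\cdot(\theta_{j+1}-\theta_j)$. Expanding $F_{j+1}^2-F_j^2$ gives the identity
$$D_{j+1}-D_j=\omega_ja_j\,u_j\cdot p_j+\frac{B_j-(F_j-F_{j+1})^2}{2F_j}.$$
By convexity, $0\le B_j\le2F_j\omega_j(\nabla f_j-\nabla f_{j+1})\cdot p_j$. As long as Lemma 3.2 applies, (3.1)–(3.3) therefore give
$$\frac\lambda2a_jw_js_j-(1+O(\delta))\frac{d_j^2}{2F_j}\le D_{j+1}-D_j\le(1+a)w_js_{j+1},\tag{3.6}$$
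where $\lambda=1-6\delta$.

(1) Here $a>1$. Put $\nu=(a-1)/(2a)\in(0,\frac12)$. Let $N\in[1,\infty]$ be the first index with $F_N>(1+\nu)r_N$, and define
$$E_j=D_j+\frac\lambda2a_jw_j|p_{j-1}|^2,\qquad E_0=0.$$
Suppose that $j<N$ and that Lemma 3.2 applies up to $j$. By (3.4), $w_{j+1}\ge(1+x_j)w_j$ with $x_j=(1-\nu-O(\delta))d_j/F_j$. Since $0\le x_j=O(\delta)$,
$$a_{j+1}(1+x_j)-a_j=ax_j+\beta^{j+1}(1-ax_j)\ge ax_j+\tfrac12\beta^{j+1}.$$
Using (3.6), $w_j|p_j|^2\ge d_j$ and $a(1-\nu)-1=(a-1)/2$, we obtain
$$\begin{aligned}E_{j+1}-E_j&\ge\frac\lambda2(a_{j+1}w_{j+1}-a_jw_j)|p_j|^2-(1+O(\delta))\frac{d_j^2}{2F_j}\\&\ge\frac{\beta^{j+1}}{8}d_j+\frac{a-1}{8}\frac{d_j^2}{F_j}.\end{aligned}\tag{3.7}$$
Thus $E_{j+1}\ge0$. Also $E_{j+1}-D_{j+1}=O(d_j)=O(\delta)F_{j+1}$, so $r_{j+1}\le2F_{j+1}$. By induction, Lemma 3.2 applies at every finite index up to $N$.

For $j<N$, (3.5) gives
$$\frac{d_j^2}{F_j}=2\eta\frac{r_{j+1}}{F_j}|v_j|^2d_j\ge\eta\int_{F_{j+1}}^{F_j}G_-.$$
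In addition, $d_0\ge\eta F_0|\nabla F(\theta_0)|^2$. We sum (3.7) and use $G_-\le L/2$ on $[F^*,F_k]$. With $\gamma_1=\min\{\beta,a-1\}/8$, this yields
$$(1+O(\delta))F_k\ge E_k\ge\gamma_1\big(\eta I_-(\theta_0)-\delta F_k/2\big)$$
for finite $1\le k\le N$. Hence $F_k\ge\gamma_1\eta I_-(\theta_0)/2$ for these $k$, and also for $k=0$ because $F_0\ge F_1$.

If $N<\infty$, then $D_N>\nu r_N$. By (3.6), $D_{j+1}-D_j\ge-O(\delta)d_j$ whenever the lemma applies. Induction on $k\ge N$ gives
$$D_k\ge D_N-O(\delta)r_N\ge D_N/2>0,$$
which also preserves the hypothesis of the lemma. So $F_k\ge D_N/2\ge\nu F_N/3$ for $k\ge N$. The lower bound follows with $\gamma=\nu\gamma_1/6$.

If this bound exceeds $F^*$, the iterates stay in a compact set without critical points. Then $|v_k|=(1+O(\delta))|\nabla F(\theta_k)|$ is bounded below. Consequently $r_k$ decays geometrically, and $\sum|\theta_{k+1}-\theta_k|=\sum d_k/|v_k|$ is finite. The algorithm stalls.

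(2) Suppose that Lemma 3.2 applies up to $k$. By (3.5),
$$\sum_{j\le k}\frac{d_j^2}{F_j}\le5\eta\int_{F^*}^{F_0}G_+.$$
By (3.2)–(3.4), $(w_{j+1}-w_j)|p_{j+1}|^2\le3d_j^2/F_j$. Summing the upper bound in (3.6) by parts, we find
$$D_{k+1}\le(1+a)\Big(2\eta F_0|\nabla F(\theta_0)|^2+3\sum_{j<k}\frac{d_j^2}{F_j}\Big)\le\frac{15\eta I_+(\theta_0)}{1-\beta}.$$
The lower bound in (3.6) gives $D_{k+1}\ge-5\eta I_+(\theta_0)$. Thus $|D_{k+1}|\le F^*/2$, so $F^*/2\le r_{k+1}\le2F_{k+1}$ and the induction continues.

Since $\sum d_k\le r_0$, it follows that $v_k\to0$ and $\nabla F(\theta_k)\to0$. The iterates are bounded and $f$ is convex, so $f(\theta_k)\to f^*$. ∎

For the simplest quadratic, no restriction on the parameters is needed.

**Proposition 3.3.** Let $f=f_2$. For every $\eta>0$ and $\beta\in(0,1)$, the algorithm stalls whenever $|\theta_0|$ is sufficiently large.

*Proof.* The iterates stay on a line through $0$. We may therefore take $n=1$, $\theta_0>0$ and $F=\sqrt{\theta^2+(F^*)^2}$. The scheme is invariant under a common rescaling of $\theta$, $r$, $m$ and $F^*$.

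In the limiting case $\theta_0=1$, $F^*=0$, we have $\theta_1=r_1=1/(1+2\eta)$ and
$$v_1=\frac{\beta+\theta_1}{(1+\beta)\theta_1}>1,\qquad\theta_2=\theta_1-\frac{r_1-r_2}{v_1}>r_2.$$
By scaling and continuity, for fixed $F^*>0$ and large $\theta_0$ we get $\theta_0>\theta_1>\theta_2>0$ and $D_2>F^*$.

Suppose that $\theta_0>\dots>\theta_k>0$ and $D_k>F^*$. Since $p_k$ is an average of past gradients, $v_k\ge F'(\theta_k)>0$. Hence $\theta_{k+1}<\theta_k$ and
$$F_k+F'(\theta_k)(\theta_{k+1}-\theta_k)\ge F_k-d_k=D_k+r_{k+1}>F(0).$$
The tangent line at $\theta_k$ is increasing and lies below the convex function $F$. Therefore $\theta_{k+1}>0$ and $D_{k+1}\ge D_k$.

So $\theta_k$ decreases to a point $\theta_\infty$ with $F(\theta_\infty)\ge D_2>F^*$. Finally, $v_k\ge F'(\theta_\infty)>0$ forces geometric decay of $r_k$. ∎

## 4. Dynamic solution behavior

Put $b=1-e^{-t/\epsilon}$, $\tau=\epsilon b$ and $p=m/b$. Then $\dot\tau=1-b$, and (1.3) becomes
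$$\tau\dot p=\nabla f(\theta)-p,\qquad\dot r=-\frac{r|p|^2}{2F^2},\qquad\dot\theta=-\frac rFp.\tag{4.1}$$
The vector $p$ is an average of past gradients:
$$p(t)=\frac{\int_0^te^{s/\epsilon}\nabla f(\theta(s))\,ds}{\int_0^te^{s/\epsilon}\,ds},\qquad p(0)=\nabla f(\theta_0).\tag{4.2}$$
We write $F$ for $F(\theta(t))$. No convexity is assumed in Sections 4 and 5.

### 4.1. Global existence and the energy gap

**Theorem 4.1.** For every $\epsilon>0$ and $\theta_0$, system (1.3) has a unique global solution. The function
$$W=\Big(F^3+\tfrac34\tau r|p|^2\Big)^{1/3}$$
is non-increasing, and $W/r$ is non-decreasing. In particular, $0<r\le W$ and $F\le W\le F_0$.

*Proof.* By (4.2), the map $\theta(\cdot)\mapsto p(\cdot)$ is $L$-Lipschitz in the supremum norm. Picard iteration for $(\theta,r)$ thus gives a unique local solution, and $r>0$. For $t>0$, (4.1) gives
$$\frac d{dt}W^3=-\tfrac34(1+b)r|p|^2+\tfrac34\tau|p|^2\dot r\le0.$$
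Hence $F\le W\le F_0$. By coercivity and (4.2), the solution stays bounded and is global.

Introduce
$$\varphi=F/W\in(0,1],\qquad z=W/r,\qquad\sigma=\log(F_0/r).$$
Then $\dot\sigma=|p|^2/(2F^2)$ and
$$1-\varphi^3=\frac{3\tau r|p|^2}{4W^3}.\tag{4.3}$$
The identity for $W^3$ takes the form
$$\dot W=\Big[\frac{1+b}2\varphi^2+\frac z3(1-\varphi^3)\Big]\dot r.\tag{4.4}$$
Since $3\varphi^2\le1+2\varphi^3\le2+\varphi^3$, it follows that
$$\dot z\ge\Big[\frac{2+\varphi^3}3z-\varphi^2\Big]\dot\sigma\ge\frac{2+\varphi^3}{3}(z-1)\dot\sigma.\tag{4.5}$$
As $z(0)=1$, Gronwall's inequality gives $z\ge1$, and then $\dot z\ge0$. ∎

By (4.4), the *energy gap* $D=W-r\ge0$ satisfies
$$\dot D=\Big[\frac{1-b}2\varphi^2+(1-\varphi^2)-\frac z3(1-\varphi^3)\Big]|\dot r|.\tag{4.6}$$
Using $\frac23(1-\varphi^3)\le1-\varphi^2\le1-\varphi^3$ and $z\ge1$, we get
$$\Big[\frac{1-b}2\varphi^2+\frac{2-z}3(1-\varphi^3)\Big]|\dot r|\le\dot D\le\Big[\frac{1-b}2\varphi^2+\frac23(1-\varphi^3)\Big]|\dot r|.\tag{4.7}$$

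### 4.2. Asymptotic behavior of solutions

Let $r^*=\lim_{t\to\infty}r(t)$. The lag $\zeta=\nabla f(\theta)-p$ satisfies
$$\dot\zeta=\nabla^2f(\theta)\dot\theta-\zeta/\tau,\qquad\zeta(0)=0.\tag{4.8}$$

**Theorem 4.2.** Every solution either satisfies $\nabla f(\theta(t))\to0$ or stalls. In particular, $r^*>0$ implies $\nabla f(\theta(t))\to0$.

*Proof.* The function $|\dot\theta|^2=-\frac d{dt}r^2$ is integrable. By (4.8),
$$\frac d{dt}|\zeta|^2\le\epsilon L^2|\dot\theta|^2-|\zeta|^2/\epsilon,$$
so $\zeta\to0$.

Suppose that $\theta(t)$ has a non-critical cluster point $\bar\theta$. Then there are a ball $B$ centered at $\bar\theta$ and a number $\kappa>0$ such that $|v(t)|\ge\kappa$ whenever $t$ is large and $\theta(t)\in B$. Since $|\dot r|=|v||\dot\theta|$, the length traveled in $B$ after a large time $t$ is at most $(r(t)-r^*)/\kappa$, which tends to zero. Hence $\theta(t)\to\bar\theta$, and eventually $\dot r\le-2\kappa^2r$. ∎

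## 5. Bounds along trajectories

**Theorem 5.1.** For every $\ell>0$ there is $\gamma=\gamma(\ell)>0$ such that, whenever $\epsilon L\le\ell$, the solution of (1.3) satisfies
$$F(\theta(t))\ge\gamma\,\epsilon I_-(\theta_0)\qquad\text{for all }t\ge0.$$

The proof has four steps. We first show that a fixed fraction of $\min\{F,D\}$ persists forever, so a trajectory that reaches a low level must have had a small gap all along. We then turn this into an integral bound on $p$. The last two steps deduce bounds on the two terms of $I_-$.

*Proof.* Replace $f(\theta)$ by $f(\sqrt\epsilon\,\theta)$ and $\theta(t)$ by $\theta(\epsilon t)/\sqrt\epsilon$. This changes $(\epsilon,L,I_-)$ into $(1,\epsilon L,\epsilon I_-)$. We may therefore assume $\epsilon=1$ and $L=\ell$. Constants $C$ depend only on $L$.

*Step 1: Persistence.* Let $Y=\min\{F,D\}$. We claim that
$$Y(t)\le\Lambda Y(\bar t)\quad\text{for }t\le\bar t,\qquad\Lambda=e^{3/2+\sqrt{6L}}.\tag{5.1}$$
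We may assume $Y(t)>0$. Since $z$ is non-decreasing, $Y$ is then positive and Lipschitz on $[t,\bar t]$. Whenever $\varphi<1$, (2.1), (4.1) and (4.3) give
$$-\frac{\dot F}F\le\sqrt{2L}\,\frac r{|p|}\dot\sigma\le\Big(\frac{3L}{2z^3(1-\varphi^3)}\Big)^{1/2}\dot\sigma.\tag{5.2}$$

Where $F<D$, we have $1/z<1-\varphi\le1-\varphi^3$. By (4.5) and $\varphi^2(1-\varphi)\le4/27$,
$$\frac{\dot z}z\ge\Big[\frac23-\varphi^2(1-\varphi)\Big]\dot\sigma\ge\frac{\dot\sigma}2.$$
Together with (5.2), this gives $-\dot Y/Y\le\sqrt{6L}\,\dot z/z^2$.

Where $F\ge D$, we have $\dot Y=\dot D$ almost everywhere, and $z(1-\varphi)\le1$. If $z\le2$, then $\dot D\ge0$ by (4.7). If $z>2$, we use $z(1-\varphi^3)\le3$ in (4.6) to get $\dot D\ge-r\dot\sigma$. By (4.5),
$$-\frac{\dot Y}Y\le\frac{\dot\sigma}{z-1}\le\frac{3\dot z}{2(z-1)^2}.$$

Because $z$ is non-decreasing, the total decrease of $\log Y$ is at most
$$\sqrt{6L}\int_1^\infty\frac{dz}{z^2}+\frac32\int_2^\infty\frac{dz}{(z-1)^2}=\log\Lambda.$$
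This proves (5.1).

*Step 2: An integral bound on $p$.* Fix $\bar t$ and put $M=\Lambda F(\theta(\bar t))$. We must show that $I_-(\theta_0)\le CM$. If $F_0\le3M$, this follows from (2.1). Otherwise, let $T<\bar t$ be the first time at which $F=3M$.

On $[0,T]$ we have $Y\le M<F$ by (5.1). Therefore
$$D\le M,\qquad r\ge2M,\qquad1\le z\le3/2.$$

Consider a subinterval of $[0,T]$ on which $\varphi\le1/2$. There (4.5) gives $\dot z/z\ge\frac5{12}\dot\sigma$, so $\sigma$ increases by at most $\frac{12}5\log\frac32<1$. By (5.2), $\log F$ decreases by at most $2\sqrt L$. Since $\varphi(0)=1$ and $W$ is non-increasing, $\varphi\ge\frac12e^{-2\sqrt L}$ on $[0,T]$. Thus $F$, $W$ and $r$ are comparable on $[0,T]$.

For $t\le\min\{1,T\}$, (4.7) gives $|\dot r|\le C\dot D$, and hence
$$F_0\le r(t)+CM\le Cr(t).\tag{5.3}$$
It follows that
$$|p|+|\zeta|\le Cr\quad\text{on }[0,T].\tag{5.4}$$
Indeed, $|\nabla f|\le Cr$ by (2.1). For $t\le1$ we use $|p|\le\sqrt{2L}F_0$ and (5.3), and for $t\ge1$ we use (4.3).

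Now (4.3) and (4.7) give
$$C\dot D\ge(1-b)\frac{|p|^2}r+b\frac{|p|^4}{r^3}.$$
Integrating, and using $|p|^4/r^3\le C|p|^2/r$, we obtain
$$\int_0^T\Big(e^{-t}\frac{|p|^2}r+\frac{|p|^4}{r^3}\Big)dt\le CM.\tag{5.5}$$

*Step 3: The integral term of $I_-$.* On $[0,T]$ we have $|\dot\theta|\le C|p|$, and $\dot\sigma|\zeta|\le C|p|$ by (5.4). Using (4.8), $\tau\le1$ and Young's inequality,
$$\frac d{dt}\frac{|\zeta|^4}{r^3}\le\frac{-4|\zeta|^4+C|\zeta|^3|p|}{r^3}\le\frac{-|\zeta|^4+C|p|^4}{r^3}.$$
Since $\zeta(0)=0$, (5.5) yields $\int_0^T|\zeta|^4r^{-3}dt\le CM$. The same bound then holds with $\nabla f=p+\zeta$ in place of $\zeta$. By a change of variables and Hölder's inequality,
$$\int_{3M}^{F_0}G_-(\xi)\,d\xi\le\int_0^T|\nabla F|^2|\dot F|\,dt\le C\int_0^T\frac{|\nabla f|^3|p|}{r^3}\,dt\le CM.$$
The integral of $G_-$ over $[F^*,3M]$ is at most $3LM/2$.

*Step 4: The initial term of $I_-$.* If $T<1$, then (5.3) gives $F_0\le CM$, and we conclude by (2.1). If $T\ge1$, then (4.2) shows that
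$$|\nabla f(\theta_0)|\le|p(t)|+C\int_0^1|p|\,ds\qquad\text{for }0\le t\le1.$$
Squaring, integrating and using (5.5), we get
$$F_0|\nabla F(\theta_0)|^2=\frac{|\nabla f(\theta_0)|^2}{4F_0}\le C\int_0^1\frac{|p|^2}r\,dt\le CM.$$
This completes the proof. ∎

The next result is the converse estimate for small $\epsilon$.

**Theorem 5.2.** If $\epsilon L\le1/12$, then
$$F(\theta(t))\le r(t)+16\epsilon I_+(\theta_0)\qquad\text{for all }t\ge0.$$
If in addition $32\epsilon I_+(\theta_0)\le F^*$, then $r^*\ge F^*/2$ and $\nabla f(\theta(t))\to0$.

*Proof.* We may assume $\nabla f(\theta_0)\ne0$.

*Step 1: The average follows the gradient.* We show that $|\zeta|<|p|/2$ for all $t$. This holds near $t=0$. As long as $|\zeta|\le|p|/2$, we have $|p|\le2|\nabla f|$, so
$$W^3\le F^3+6\epsilon LrF^2\le\tfrac32WF^2.$$
Hence $r\le W\le\frac54F$. Also $|\dot p|\le|p|/(2\tau)$, so $p$ cannot vanish at a finite positive time.

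At a first time with $|\zeta|=|p|/2$, equations (4.1) and (4.8) would give
$$\frac12\frac d{dt}\Big(|\zeta|^2-\frac{|p|^2}4\Big)\le\Big(\frac{5L}8-\frac1{4\tau}+\frac1{8\tau}\Big)|p|^2<0,$$
which is impossible.

*Step 2: The gap.* By Step 1, $\nabla f\cdot p\ge|p|^2/2$. Hence $F$ decreases and $|\dot r|\le2|\dot F|$. By (4.3), $1-\varphi^3\le12\epsilon|\nabla F|^2$. The upper bound in (4.7) now gives
$$\dot D\le e^{-t/\epsilon}\frac{|\nabla f|^2}F+16\epsilon\,G_+(F)|\dot F|.$$
Both $\frac d{dt}\log|\nabla f|$ and $-\frac d{dt}\log F$ are at most $5L/2$. Thus $|\nabla f|^2/F$ grows at exponential rate at most $15L/2\le5/(8\epsilon)$. Integration yields
$$D(t)\le\frac{32}3\epsilon F_0|\nabla F(\theta_0)|^2+16\epsilon\int_{F^*}^{F_0}G_+\le16\epsilon I_+(\theta_0).$$
Since $F\le r+D$, the first claim follows. The second follows from the first and Theorem 4.2. ∎

**Remark 5.3.** Under the PL condition, Theorem 5.1 and (2.2) give $F(\theta(t))\ge\gamma\epsilon\mu(F_0-F^*)$ for all $t$. For $\epsilon L\le1$, convergence therefore requires $\epsilon\le CF^*/(\mu(F_0-F^*))$, with an absolute constant $C$. A restriction of this type, $\epsilon=O(F^*/(LF_0))$, appears in the rate theorem for AGEM [7, Section 6], although AGEM converges without it. For SGEM such a restriction is necessary for convergence itself.

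## 6. Convergence from all initial points

**Theorem 6.1.** Suppose that the set of critical points of $f$ is bounded.

1. If $\int^\infty G_-=\infty$, then for every $\epsilon>0$ the solution of (1.3) stalls for all $\theta_0$ outside a bounded set. This applies whenever $f$ satisfies the PL condition.
2. If $G_+\le AG_-$ at all large levels, for some constant $A$, then the following are equivalent:
   - (a) for some $\epsilon>0$, $\nabla f(\theta(t))\to0$ for every $\theta_0$;
   - (b) for all sufficiently small $\epsilon>0$, $r^*\ge F^*/2$ for every $\theta_0$;
   - (c) $\sup F|\nabla F|^2<\infty$ and $\int^\infty G_+<\infty$.

*Proof.* Let $\bar F$ be the maximum of $F$ on the critical set. If a solution does not stall, its cluster points are critical by Theorem 4.2. Theorem 5.1 then gives
$$\gamma(\epsilon L)\,\epsilon I_-(\theta_0)\le\bar F.$$
This proves (1) and the implication (a)⇒(c). Condition (c) says that $I_+$ is bounded, so it implies (b) by Theorem 5.2. Finally, (b) implies (a) by Theorem 4.2. ∎

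**Theorem 6.2.** Let $f=f_q$ with $0<q\le2$, and let $c>-1$.

1. Let $q<4/3$. For all sufficiently small $\epsilon$, the solution of (1.3) converges to $0$ from every $\theta_0$. If also $q\ge1$, then for each $\beta\in(0,1)$ and all sufficiently small $\eta$, the algorithm converges to $0$ from every $\theta_0$.
2. Let $q\ge4/3$. For every $\epsilon>0$, the solution of (1.3) stalls for all $\theta_0$ outside a bounded set. The same holds for the algorithm, for every $\beta\in(1/2,1)$ and every $\eta>0$.
3. Let $q\ge4/3$ and fix $\epsilon\le1/(12q)$. As $|\theta_0|\to\infty$, the limit $\theta_\infty$ of the solution of (1.3) satisfies
$$|\theta_\infty|\asymp\begin{cases}(\log|\theta_0|)^{3/2},&q=4/3,\\|\theta_0|^{3-4/q},&q>4/3.\end{cases}$$

*Proof.* (1) By (2.3), $I_+$ is bounded. Apply Theorems 5.2 and 3.1(2).

(2) The claim for (1.3) follows from Theorem 6.1(1). For the algorithm, the case $q=2$ is Proposition 3.3.

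Let $q<2$, and write $f_q=\psi(|\theta|^2)$ with the concave function $\psi(x)=(1+x)^{q/2}$. On $[0,R^2]$, replace $\psi$ by its tangent line at $R^2$. The resulting objective $\tilde f\ge f_q$ is convex and $C^1$, and it agrees with $f_q$ for $|\theta|\ge R$. Its gradient has Lipschitz constant $L_R=q(1+R^2)^{q/2-1}$.

Choose $R$ so large that $\eta L_R\le\delta_0$. The quantity $I_-$ for $\tilde f$ still tends to infinity with $|\theta_0|$. By Theorem 3.1(1), for large $|\theta_0|$ the iterates for $\tilde f$ remain in $\{|\theta|\ge R+1\}$ and stall. They therefore coincide with the iterates for $f_q$.

(3) A stalled solution has $r^*=0$. Theorems 5.1 and 5.2 give
$$\gamma\epsilon I_-(\theta_0)\le F(\theta_\infty)\le16\epsilon I_+(\theta_0).$$
Now use (2.3) and $F(\theta)\asymp|\theta|^{q/2}$. ∎

## 7. Discussion

Global well-posedness carries over from the AGEM system to the SGEM system, but convergence from arbitrary initial points does not. The estimate (4.7) displays two sources of energy loss. The term containing $1-b$ comes from the bias correction and acts mainly at the start. The term containing $1-\varphi^3$ comes from normalizing after averaging and acts throughout the descent. For the objectives $f_q$, the accumulated loss can be bounded independently of $\theta_0$ exactly when $q<4/3$.

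Our results assume exact gradients and a globally Lipschitz $\nabla f$. The lower bound in Theorem 3.1 also uses convexity and $\beta>1/2$, and we have not determined the best range of $\beta$. The coordinate-wise algorithm of [8] coincides with (1.1)–(1.2) when $n=1$, so the one-dimensional cases apply to it. Its behavior in higher dimensions and under gradient noise is left open.
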